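\documentclass[12pt]{iopart}

\usepackage{iopams}

\begin{document}

\title[Complex and real densities of isotropic matrices]{The Complex Density of a Real Isotropic Ensemble Fixes the Real Density up to One Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sommers read off all correlations of the real Ginibre ensemble from the density of its non-real eigenvalues. We determine how far this inference extends to arbitrary invertible real $N\times N$ random matrices whose law is invariant under left and right orthogonal multiplication. The non-real density fixes the mean number of real eigenvalues in every Borel set up to one. This constant is optimal for each $N\geqslant 3$, while for $N=2$ there is no ambiguity. For the Ginibre density itself the ambiguity is at most $2{\rm e}^{-N/(2{\rm e})}$, and it is nonzero for $N\geqslant3$. Further examples show that real 2-point densities can remain undetermined at order $N^2$, and that equal real densities allow the non-real densities to differ by $N-o(N)$ eigenvalues.
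\end{abstract}

\section{Introduction}

The eigenvalue density of a real random matrix has a part $R_1^R$ on the real axis and a part $R_1^C$ off the axis. We call them the real and the complex density. For the real Ginibre ensemble, with weight $\exp(-{\rm tr}\,J^TJ/2)$, the first was found by Edelman, Kostlan and Shub \cite{EKS} and the second by Edelman \cite{Edelman}. The higher correlations are Pfaffians \cite{FN,Sommers,BS}. Sommers \cite{Sommers} observed that their kernel is contained in $R_1^C$, provided $z$ and $\bar z$ are treated as independent. The complex density therefore yields the real one, and all $n$-point densities as well. Odd $N$ was included in \cite{SW}, and the kernel was identified as an average of two characteristic polynomials in \cite{APS}. The same structure was then found for truncated orthogonal matrices \cite{KSZ}, the spherical and induced ensembles \cite{FM,Fischmann} and products of Gaussian matrices \cite{FI}. In each case the ensemble is Pfaffian and its weight is known beforehand. For more general ensembles Tarnowski \cite{Tarnowski} has proposed an asymptotic square root law relating the two densities.

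Here we ask what the complex density determines at finite $N$ when only the symmetry of the ensemble is known. We call a random invertible real matrix $J$ of dimension $N\geqslant2$ {\it isotropic} if $OJO'$ has the law of $J$ for all orthogonal $O,O'$. No moments, smoothness or Pfaffian structure are assumed. Densities are understood as measures, so that $R_1^R(A)$ is the mean number of real eigenvalues in $A$. Write $J=OU$ with $O$ orthogonal and $U$ upper triangular with positive diagonal $r_1,\ldots,r_N$. Let $m_k$ be the law of $\pm r_k$ with an independent fair sign. We prove the following statements.

\begin{enumerate}
\item If two isotropic matrices $J$ and $\widetilde J$ of dimension $N$ have the same complex density, even if only in an open sector $\varphi_1<\arg z<\varphi_2$, then for every Borel set $A$
\begin{equation}
\label{bound}
|R_1^R(A)-\widetilde R_1^R(A)|\leqslant\omega:=\int\min(m_1,m_N)\leqslant1\; .
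\end{equation}
For $N=2$ the real densities coincide. If $J$ is a Ginibre matrix, $\omega\leqslant2{\rm e}^{-N/(2{\rm e})}$.

\item For every $N\geqslant3$ and all sufficiently small $|\epsilon|$ there is an isotropic ensemble whose complex density is exactly Edelman's, and whose real density differs from the Ginibre one by
\begin{equation}
\label{twin}
\epsilon\,(2x^2-N)\,|x|^{N-1}{\rm e}^{-x^2}/\Gamma(N/2)\; .
\end{equation}

\item For every $N\geqslant3$ and $\epsilon>0$ there are two isotropic ensembles with the same complex density, and a set $A$, for which the left side of (\ref{bound}) exceeds $1-\epsilon$. Their mean total numbers of real eigenvalues can be kept below a bound depending only on $\epsilon$.

\item For every $N\geqslant3$ and $\epsilon>0$ there are two isotropic ensembles with the same complex density whose real 2-point densities differ on some set by more than $\lfloor(N-1)^2/2\rfloor-\epsilon$.

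\item As $N\to\infty$ there are pairs of isotropic ensembles with the same real density, one having on average $N-o(N)$ non-real eigenvalues outside the unit disc and the other $o(N)$.
\end{enumerate}

Invariance under orthogonal conjugation alone would not suffice for (i), as ensembles of symmetric matrices show. The closest general results we know concern complex isotropic matrices, where the real axis plays no special role. There Wei and Fyodorov \cite{WF} computed the density for given singular values. Kieburg and K\"osters \cite{KK} related the joint laws of eigenvalues and singular values through the spherical transform, a tool that we also use.

\section{Triangular Structure}

Both densities can be expressed through neighbouring diagonal entries of $U$. Put
\begin{equation}
a_k=\sqrt{r_kr_{k+1}}\; ,\qquad \xi_k=\frac{r_k-r_{k+1}}{2a_k}\; ,\qquad t_k=\frac{|r_k-r_{k+1}|}{r_k+r_{k+1}}\; ,
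\end{equation}
and let $\Delta_r=(\delta_r+\delta_{-r})/2$. We shall show that, for every isotropic $J$ and every bounded measurable $F$,
\begin{eqnarray}
\label{RC}
\int F\,dR_1^C=\sum_{k=1}^{N-1}\left\langle\int_0^{2\pi}\frac{d\varphi}{2\pi}\,F(a_k{\rm e}^{i\varphi})\,\frac{\sin^2\varphi}{\sin^2\varphi+\xi_k^2}\right\rangle ,\\
\label{RR}
R_1^R=\frac{m_1+m_N}{2}+\frac12\sum_{k=1}^{N-1}\left\langle t_k\,(\Delta_{r_k}+\Delta_{r_{k+1}})\right\rangle .
\end{eqnarray}
We shall also obtain, for bounded functions of two variables, the exchange rule
\begin{equation}
\label{exchange}
\langle F(r_k,r_{k+1})\rangle=\left\langle\frac{r_kF(r_k,r_{k+1})+r_{k+1}F(r_{k+1},r_k)}{r_k+r_{k+1}}\right\rangle .
\end{equation}

It is enough to treat laws with a continuous density $f$ of compact support in $GL_N(\mathbb R)$, since these are weakly dense among isotropic laws. Indeed, test (\ref{exchange}), or the sum of (\ref{RC}) and (\ref{RR}), against a bounded continuous function. Both sides are then averages of bounded continuous functions of $J$, so the identity passes to weak limits. Afterwards one separates the parts on and off the axis. We use the standard Jacobian
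\begin{equation}
\label{QR}
dJ=V_N\prod_{k=1}^N r_k^{N-k}\,dU\,dO\; ,
\end{equation}
where $dO$ is the normalized Haar measure and $V_N=\int\prod_{i<j}|(O^{-1}dO)_{ij}|$ is the volume of $O(N)$.

We begin with $N=2$ and drop the index of $a_1,\xi_1,t_1$. Let $\sigma_1\geqslant\sigma_2$ be the singular values and $\kappa=(\sigma_1+\sigma_2)/(2a)$. Then $f$ depends only on $a$ and $\kappa$. Write $r_{1,2}=a{\rm e}^{\pm\theta}$ and $U_{12}=2a\eta$, so that $\xi=\sinh\theta$ and $t=\tanh|\theta|$. Computing ${\rm tr}\,U^TU$ and changing variables gives
\begin{equation}
\kappa^2=1+\xi^2+\eta^2\; ,\qquad r_1\,dU=4a^3{\rm e}^{\theta}\,da\,d\theta\,d\eta\; .
\end{equation}
The factor ${\rm e}^\theta$ proves (\ref{exchange}). Adding the contributions of $\theta$ and $-\theta$ produces the flat measure $d\xi\,d\eta$. Hence, for given $a$ and $\kappa$, the variable $|\xi|$ has the law of $\sqrt{\kappa^2-1}\,|\cos\psi|$ with a uniform angle $\psi$.

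The eigenvalues are distributed as those of $O\,{\rm diag}(\sigma_1,\sigma_2)$. With probability $1/2$ the matrix $O$ is a reflection. Then the determinant is $-a^2$ and the trace is $2a\sqrt{\kappa^2-1}\cos\psi$. The eigenvalues are real, and their moduli have the law of the unordered pair $\{r_1,r_2\}$.

Otherwise the determinant is $a^2$ and the trace is $2ac$, where $c=\kappa\cos\psi$ has density $1/(\pi\sqrt{\kappa^2-c^2})$. For $|c|=\cosh\theta>1$ the eigenvalues are real with moduli $a{\rm e}^{\pm\theta}$. The resulting density of $\theta>0$ is $2\sinh\theta/(\pi\sqrt{\kappa^2-\cosh^2\theta})$. This is $\tanh\theta$ times the density of $|\theta|$ in the triangular factor. Since $-J$ has the law of $J$, the two real contributions add up to
\begin{equation}
\label{R2}
R_1^R=\frac12\left\langle(1+t)(\Delta_{r_1}+\Delta_{r_2})\right\rangle .
\end{equation}
For $c=\cos\varphi$ the eigenvalues are $a{\rm e}^{\pm i\varphi}$. Including the probability $1/2$, their angular density is
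\begin{equation}
\frac{|\sin\varphi|}{2\pi\sqrt{\kappa^2-\cos^2\varphi}}=\frac1{2\pi}\int_0^{2\pi}\frac{d\psi}{2\pi}\,\frac{\sin^2\varphi}{\sin^2\varphi+(\kappa^2-1)\cos^2\psi}\; .
\end{equation}
This proves (\ref{RC}) and (\ref{RR}) for $N=2$.

Now let $N=n+2\geqslant3$. Let $B_k$ be the diagonal block of $U$ in rows $k$ and $k+1$, multiplied on the left by an independent Haar matrix from $O(2)$. We claim that the full densities $R_1=R_1^R+R_1^C$ satisfy
\begin{equation}
\label{blocks}
R_1[J]=\sum_{k=1}^{N-1}R_1[B_k]-\sum_{k=2}^{N-1}m_k\; .
\end{equation}

Consider block upper triangular matrices whose diagonal consists of numbers $r'_1,\ldots,r'_n$ and one $2\times2$ block $B$ inserted among them. Let $g(B,r')$ be the integral of $f$ over the entries above the block diagonal. It is invariant under $B\to OBO'$. It also does not depend on the position of $B$, which is the usual symmetry of the Abel transform. To see this, take the $3\times3$ block formed by $B$ and a neighbouring number $r$, and integrate first over the entries outside it. The result depends only on the singular values of this block. These are the same for
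\begin{equation}
\left(\begin{array}{cc}B&y\\0&r\end{array}\right)\qquad\mbox{and}\qquad\left(\begin{array}{cc}r&y^T\\0&B^T\end{array}\right) .
\end{equation}
Integration over $y$ gives the assertion, because $B^T=OBO'$ for suitable $O,O'$.

By (\ref{QR}) in dimensions $N$ and $2$, the joint density of $B_{j+1}$ and the remaining diagonal entries is
\begin{equation}
\label{lawB}
\frac{V_N}{V_2}\,g(B,r')\,|\det B|^{n-j}\,(r'_1\cdots r'_j)^2\prod_{i=1}^n (r'_i)^{n-i}\; ,\qquad 0\leqslant j\leqslant n\; .
\end{equation}
In particular each $B_k$ is isotropic, which gives (\ref{exchange}) for all $N$.

To a simple pair $z,\bar z$ of non-real eigenvalues belongs one invariant real plane. In an orthonormal basis adapted to it, $J$ has diagonal blocks $B$ and $J'$ of sizes $2$ and $n$, and an upper block $Y$. The Jacobian of this incomplete Schur decomposition is $|\det(z-J')|^2$, and the space of planes has volume $V_N/(V_2V_n)$ \cite{Edelman}. For $F$ vanishing on the real axis we thus have
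\begin{equation}
\label{Schur}
\fl \int F\,dR_1^C=\frac{V_N}{V_2V_n}\int dB\,dY\,dJ'\; f\left(\begin{array}{cc}B&Y\\0&J'\end{array}\right)\,[F(z)+F(\bar z)]\,|\det(z-J')|^2\; .
\end{equation}
Here $B$ runs over the matrices with non-real eigenvalues $z,\bar z$.

After integration over $Y$ the weight of $J'$ is isotropic. Expand $\det(z-J')$ in principal minors. Products of different principal minors average to zero, since we may change the sign of any row. Permuting rows and columns shows that all minors of order $j$ have the same mean square. By the Cauchy--Binet formula, the squared minors of the first $j$ columns add up to $(r'_1\cdots r'_j)^2$, where $r'$ is the triangular diagonal of $J'$. Hence under the integral we may replace
\begin{equation}
|\det(z-J')|^2\;\longrightarrow\;\sum_{j=0}^n|z|^{2(n-j)}(r'_1\cdots r'_j)^2\; .
\end{equation}
Insert (\ref{QR}) for $J'$ and use $|z|^2=\det B$. The term with index $j$ becomes the weight (\ref{lawB}). This proves (\ref{blocks}) off the real axis.

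On the axis we use moments. For a fixed matrix $C$, the Haar average of the Schur function $s_\lambda(OC)$ vanishes unless all parts of $\lambda$ are even. For $\lambda=(l)$ with $l$ even it is the average of $|Cv|^l$ over unit vectors $v$ (\cite{Macdonald}, chapter VII.3). Since ${\rm tr}\,J^l=\sum_{i=0}^{l-1}(-1)^is_{(l-i,1^i)}(J)$ and $r_1$ is the length of the first column,
\begin{equation}
\label{trace}
\langle{\rm tr}\,J^l\rangle=\int x^l\,m_1(dx)\; ,\qquad l\geqslant1\; .
\end{equation}
For the Ginibre ensemble this evaluation is due to \cite{SK,FR}. The difference of the two sides of (\ref{blocks}) is a signed measure with compact support on the real axis. Its mass is $N-2(N-1)+(N-2)=0$. Its other moments vanish by (\ref{trace}), applied to $J$ and to every $B_k$. It is therefore zero. Inserting the result for $N=2$ into (\ref{blocks}) gives (\ref{RC}) and (\ref{RR}).

\section{1-point densities}

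Let $P$ be the sum over $k=1,\ldots,N-1$ of the laws of $(r_k,r_{k+1})$. By (\ref{RC}), $P$ determines $R_1^C$. The converse also holds. Fix a Borel set $I$ of radii. The angular density of the non-real eigenvalues with $|z|\in I$ is $\sin^2\varphi/(2\pi)$ times
\begin{equation}
\int_{a\in I}\frac{dP}{\sin^2\varphi+\xi^2}\; .
\end{equation}
This is the Stieltjes transform of a finite measure in the variable $\xi^2\geqslant0$. Its values on an interval of angles determine that measure. Varying $I$ we obtain the joint distribution of $a$ and $\xi^2$, which is that of the unordered pair. The exchange rule (\ref{exchange}) restores the order.

Thus, under the assumption of (i), $J$ and $\widetilde J$ have the same $P$. They share the sum in (\ref{RR}). They also share $m_1-m_N$, which is the difference of the two marginals of $P$, symmetrized in sign. Consequently
\begin{equation}
\label{difference}
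R_1^R-\widetilde R_1^R=m_1-\widetilde m_1=m_N-\widetilde m_N\; .
\end{equation}
This signed measure has mass zero and is bounded above by $\min(m_1,m_N)$. Applying the bound to $A$ and to its complement gives (\ref{bound}). For $N=2$, $m_1$ is itself determined by a marginal of $P$, and (\ref{difference}) vanishes.

For the Ginibre ensemble the $r_k^2$ are independent $\chi^2$ variables with $N-k+1$ degrees of freedom. The Gaussian tail bound and the Chernoff bound ${\rm Prob}(r_1^2\leqslant yN)\leqslant(y{\rm e}^{1-y})^{N/2}$, valid for $y<1$, give
\begin{equation}
\omega\leqslant{\rm Prob}(r_N^2>N/{\rm e})+{\rm Prob}(r_1^2\leqslant N/{\rm e})\leqslant2{\rm e}^{-N/(2{\rm e})}\; .
\end{equation}
This completes (i).

In the Gaussian case the second term of (\ref{RR}) has, for $x>0$, the density
\begin{equation}
\int_0^\infty\frac{dx'\,|x-x'|}{2\sqrt{2\pi}}\,{\rm e}^{-(x^2+x'^2)/2}\sum_{n=0}^{N-2}\frac{(xx')^n}{n!}\; .
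\end{equation}
This is the part $x'>0$ of the integral for $R_1^R$ in \cite{Sommers}. The part $x'<0$ telescopes to $(m_N+(-1)^Nm_1)/2$, and the correction for odd $N$ found in \cite{SW} is $m_1$. So the part of Sommers' formula with $xx'>0$ has a counterpart, fixed by $R_1^C$, in every isotropic ensemble. We now show that the remaining eigenvalue cannot in general be recovered.

\section{Ensembles with equal complex density}

From here on $N\geqslant3$. For a finite signed isotropic measure $\mu$ and purely imaginary arguments put
\begin{equation}
\fl \widehat\mu(s)=\int\prod_{k=1}^Nr_k^{s_k}\,d\mu\; ,\qquad S[\mu](\alpha,\beta)=\sum_{k=1}^{N-1}\widehat\mu(\alpha{\bf e}_k+\beta{\bf e}_{k+1})\; ,
\end{equation}
where the ${\bf e}_k$ are the coordinate vectors. The function $S[\mu]$ is the Mellin transform of $P$. If $S[\mu]=0$, then $\mu$ has mass zero and, by (\ref{RC}), zero complex density.

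We shall construct such measures from the polynomials
\begin{equation}
q_j(s)=\frac{\prod_{k=1}^N(s_k-k+j)}{\prod_{k\neq j}(j-k)}\; ,\qquad1\leqslant j\leqslant N\; .
\end{equation}
They are symmetric in the variables $s_k-k$, and are eigenvalues of Selberg's invariant differential operators \cite{Selberg}. Their use for us is that each one enters at most two terms of $S$:
\begin{equation}
\label{q}
q_j(\alpha{\bf e}_k+\beta{\bf e}_{k+1})=\left\{\begin{array}{ll}\alpha(1-\beta)\quad&k=j\; ,\\ \beta(1+\alpha)&k=j-1\; ,\\0&\mbox{otherwise.}\end{array}\right.
\end{equation}

First we perturb the Ginibre ensemble. Let $\gamma_j$ be the probability measure with density $\propto|\det J|^{j-1}\exp(-{\rm tr}\,J^TJ)$. By (\ref{QR}) the entries of $U$ are independent, those above the diagonal are identically distributed centred Gaussians, and
\begin{equation}
\widehat\gamma_j(s)=\prod_{k=1}^NG_{N+j-k}(s_k)\; ,\qquad G_n(s)=\frac{\Gamma((n+s)/2)}{\Gamma(n/2)}\; .
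\end{equation}
There is a signed isotropic measure $\mu_j$, equal to $\gamma_j$ times a polynomial in $J$, with $\widehat\mu_j=q_j\widehat\gamma_j$. To find it, let $E_l$ denote the elementary symmetric functions. The invariant polynomial $E_l(J^TJ)$ is the sum of all squared minors of $U$ of order $l$. Average it over the entries above the diagonal. Cross terms between different permutations drop out. What remains is a sum of monomials $\prod_{k\in I}r_k^2$. The coefficient of such a monomial depends only on $|I|$, since deleting the rows and columns in $I$ leaves a triangular array of size $N-|I|$. The average is therefore $E_l(r_1^2,\ldots,r_N^2)$ plus a combination of lower $E_{l'}$.

A factor $r_k^2$ multiplies $\widehat\gamma_j$ by $(s_k-k+N+j)/2$. Hence combinations of $E_0(J^TJ),\ldots,E_N(J^TJ)$ produce as multipliers all symmetric polynomials in the $s_k-k$ of degree at most one in each variable. Among these is $q_j$.

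Equation (\ref{q}) now gives
\begin{eqnarray}
\nonumber
S[\mu_1]=\alpha(1-\beta)\,G_N(\alpha)\,G_{N-1}(\beta)\; ,\\
S[\mu_N]=\beta(1+\alpha)\,G_{N+1}(\alpha)\,G_N(\beta)\; ,\\
\nonumber
S[\mu_2]=S[\mu_1]+S[\mu_N]\; .
\end{eqnarray}
The last line uses $1<2<N$. So $\mu=\mu_1-\mu_2+\mu_N$ has $S[\mu]=0$. Its density is bounded in modulus by a multiple of $\exp(-{\rm tr}\,J^TJ/2)$. For small $|\epsilon|$, adding $\epsilon\mu$ to the Ginibre law therefore gives an isotropic probability law with unchanged complex density. On the other hand
\begin{equation}
\widehat\mu(\alpha{\bf e}_1)=\alpha G_N(\alpha)=2G_N(\alpha+2)-NG_N(\alpha)\; .
\end{equation}
Thus $m_1$ changes by (\ref{twin}), and by (\ref{difference}) so does $R_1^R$. This proves (ii).

To move almost a whole eigenvalue we use the heat kernel, and we need two known facts about it. First, for every $\tau>0$ there is an isotropic probability law $h$ with
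\begin{equation}
\label{heat}
\widehat h(s)=\exp\sum_{k=1}^N\left(\frac\tau2s_k^2-k\tau s_k\right) .
\end{equation}
Under $h$ the $\log r_k$ are independent Gaussians with means $-k\tau$ and variance $\tau$. This law is the heat kernel of $SL_N(\mathbb R)/SO(N)$ \cite{Gangolli}, multiplied by an independent lognormal scalar and by Haar matrices from $O(N)$.

Second, there are finite signed isotropic measures $h_j$ with $\widehat h_j=q_j\widehat h$. Indeed, by the Trombi--Varadarajan theorem (see \cite{Anker}, case $p=1$), a Weyl invariant entire function which decreases rapidly, with its derivatives, in every tube around the unitary spectrum is the spherical transform of an integrable bi-invariant function on $SL_N(\mathbb R)$. This covers any symmetric polynomial times the Gaussian. The function $q_j\widehat h$ is a finite sum of such functions of the traceless part of $(s_k-k)_k$, each multiplied by a polynomial times a Gaussian in $\sum_ks_k$. The latter factors are transforms of finite signed measures on the positive scalars. Taking the real part gives $h_j$.

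Let $D_u$ act on measures by the scaling $J\to{\rm e}^{-u}J$. It multiplies $S$ by ${\rm e}^{-u(\alpha+\beta)}$. Put
\begin{equation}
L=N-1\; ,\qquad w={\rm e}^{-\tau(\alpha+\beta)}\; ,\qquad H=\widehat h(\alpha{\bf e}_1+\beta{\bf e}_2)\; .
\end{equation}
From (\ref{q}) and (\ref{heat}) we get
\begin{equation}
\label{Sh}
\fl S[h]=H\sum_{k=0}^{L-1}w^k\; ,\qquad S[h_1]=\alpha(1-\beta)H\; ,\qquad S[h_N]=\beta(1+\alpha)Hw^{L-1}\; .
\end{equation}
So $h$ contributes $L$ consecutive terms of a geometric series. A long stretch of this series can be cut into pieces of length $L$ in different ways, and the complex density notices the difference only at the two ends.

The ends can be repaired exactly. By (\ref{Sh}), the measure $\zeta=h_1+D_{-(L-1)\tau}h_N$ has $S[\zeta]=(\alpha+\beta)H$. Therefore
\begin{equation}
\nu_0=\frac1L\left(h+\sum_{k=1}^{L-1}\int_0^{k\tau}D_u\zeta\,du\right)
\end{equation}
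is a finite signed measure with $S[\nu_0]=L^{-1}H\sum_{k=0}^{L-1}(w^k+1-w^k)=H$. Let $p=\lfloor L/2\rfloor\geqslant1$ and $\nu=\sum_{l=0}^{p-1}D_{l\tau}\nu_0$. For an integer $M\geqslant1$ define
\begin{equation}
\label{Lambda}
\Lambda=\sum_{i=0}^{M-1}D_{iL\tau}\,(h-D_{p\tau}h)-\nu+D_{ML\tau}\nu\; .
\end{equation}
Then
\begin{equation}
S[\Lambda]=H\left[(1-w^p)\sum_{k=0}^{ML-1}w^k-(1-w^{ML})\sum_{l=0}^{p-1}w^l\right]=0\; .
\end{equation}
The positive and negative parts of $\Lambda$ are isotropic. They have the same complex density and the same mass $Z\leqslant M+\|\nu\|$, where the total variation $\|\nu\|$ does not depend on $M$.

Let $F$ be a bounded function of the matrix which is invariant under scaling by ${\rm e}^{L\tau}$. In $\int F\,d\Lambda$ the two terms with $\nu$ cancel, so
\begin{equation}
\int F\,d\Lambda=Md\; ,\qquad d=\int F\,dh-\int F\,d(D_{p\tau}h)\; .
\end{equation}
If $d>0$, then $Z>0$. Dividing the two parts of $\Lambda$ by $Z$ gives isotropic ensembles $J$ and $\widetilde J$ with equal complex densities and
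\begin{equation}
\label{gain}
\langle F(J)\rangle-\langle F(\widetilde J)\rangle\geqslant\frac{Md}{M+\|\nu\|}\;\longrightarrow\;d\qquad(M\to\infty)\; .
\end{equation}

Take $\tau=K/p^2$. Let $A$ be the set of $x\neq0$ for which $-\log|x|-\tau$ has distance less than $p\tau/2$ from $L\tau\mathbb Z$, and let $F$ be the indicator of $r_1\in A$. The variable $-\log r_1-\tau$ is Gaussian with variance $\tau$. Its mean is $0$ under $h$ and $p\tau$ under $D_{p\tau}h$. Since $2p\leqslant L$, the open interval of radius $p\tau/2$ around the second mean misses the intervals that define $A$. Hence
\begin{equation}
d\geqslant1-2\,{\rm erfc}\sqrt{K/8}\; .
\end{equation}
By (\ref{difference}) the left side of (\ref{gain}) is $R_1^R(A)-\widetilde R_1^R(A)$. It exceeds $1-\epsilon$ if we choose first $K$ and then $M$ large.

It remains to bound the number of real eigenvalues. Use (\ref{RR}) with $t_k\leqslant|\log(r_k/r_{k+1})|/2$ and $L\leqslant3p$. The mean number under $h$ is at most
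\begin{equation}
1+\frac L2\left(\tau+\sqrt{2\tau}\right)\leqslant C_K:=1+\frac32\left(K+\sqrt{2K}\right) .
\end{equation}
As $Z\geqslant Md$, the mean number for $J$ or $\widetilde J$ is at most $(MC_K+2N\|\nu\|)/(Md)$. For large $M$ this is bounded in terms of $\epsilon$ alone, which proves (iii).

\section{$n$-point densities}

The measure (\ref{Lambda}) also separates the higher correlations. We now let $\tau\to\infty$ at fixed $N$. Call the integer nearest to $-\log|z|/\tau$ the level of $z$. Under $h$, with probability tending to one, all eigenvalues are real and occupy the levels $1,\ldots,N$ once each. This behaviour is familiar from long products of isotropic matrices \cite{Reddy}. We give the short argument.

Write the matrix as $O\,{\rm diag}(\sigma_1,\ldots,\sigma_N)\,O'$ with decreasing $\sigma_k$ and independent Haar matrices. The Cauchy--Binet formula gives
\begin{equation}
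\sigma_1\cdots\sigma_k\,|{\rm det}_kO'|\leqslant r_1\cdots r_k\leqslant\sigma_1\cdots\sigma_k\; ,
\end{equation}
where ${\rm det}_k$ is the leading principal minor of order $k$. This minor is almost surely nonzero and its law does not depend on $\tau$. So $\log\sigma_k=-k\tau+O(\sqrt\tau)$ in probability. The coefficient of $z^{N-k}$ in the characteristic polynomial is then $\pm\sigma_1\cdots\sigma_k\,({\rm det}_k(O'O)+o(1))$. The logarithm of its modulus is $-\tau k(k+1)/2+O(\sqrt\tau)$.

On the circle $\log|z|=-(k+1/2)\tau$, for $0\leqslant k\leqslant N$, the term with $z^{N-k}$ therefore exceeds the sum of the others with probability tending to one. By Rouch\'e's theorem each of the $N$ annuli between these circles contains exactly one eigenvalue. That eigenvalue is real, since the annulus is symmetric under conjugation.

For $2\leqslant n\leqslant N$ let $A_n\subset\mathbb R^n$ consist of the tuples for which some integer congruent to $p+1$ modulo $L$ lies strictly between the lowest and the highest level. Let $F$ count the ordered $n$-tuples of distinct real eigenvalues in $A_n$. Its mean is $R_n^R(A_n)$, and it is invariant under scaling by ${\rm e}^{L\tau}$.

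Under $D_{p\tau}h$ the occupied levels are, with probability tending to one, $p+1,\ldots,p+1+L$, and then $F=0$. Under $h$ a tuple is counted unless all its levels are at most $p+1$, or all are at least $p+1$. With $(x)_n=x(x-1)\cdots(x-n+1)$ we obtain
\begin{equation}
\label{npoint}
\lim_{\tau\to\infty}d=(N)_n-(p+1)_n-(N-p)_n\; .
\end{equation}
By (\ref{gain}), for large $\tau$ and then large $M$, the difference $R_n^R(A_n)-\widetilde R_n^R(A_n)$ exceeds this value minus $\epsilon$. For $n=2$ the value is $2p(L-p)=\lfloor(N-1)^2/2\rfloor$, which proves (iv). For fixed $n\geqslant2$ and large $N$, (\ref{npoint}) is asymptotically the fraction $1-2^{1-n}$ of all $n$-tuples of eigenvalues.

\section{Ensembles with equal real density}

For the opposite direction let $X$ be isotropic. Draw $\lambda$ independently of $X$ from its normalized real density, and put $J=X/|\lambda|$. The real density of $J$ is proportional to the law of $\lambda'/|\lambda|$, where $\lambda'$ is an independent copy of $\lambda$. This law is invariant under $x\to1/x$. So the isotropic matrices $J$ and $J^{-1}$ have the same real density.

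We choose for $X$ the $N\times N$ corner of a Haar matrix from $O(N+2)$, one of the ensembles of \cite{KSZ}. Given the first $k-1$ columns of the Haar matrix, the $k$-th is a uniform unit vector in a space of dimension $n+2$, with $n=N-k+1$. The entry $r_k$ is the length of its projection on a subspace of dimension $n$. Hence the variables $u_n=-\log r_{N+1-n}$ are independent and exponential with means $1/n$.

The weights in (\ref{RR}) are $t=\tanh(|u_n-u_{n-1}|/2)$ for $2\leqslant n\leqslant N$. They satisfy $\langle t\rangle\geqslant c/n$ and $\langle t^2\rangle\leqslant C^2/n^2$ with absolute constants $c,C>0$. The mean number of real eigenvalues of $X$ is therefore of order $\log N$. Put $\delta=(\log N)/N$. By the Cauchy--Schwarz inequality, the mean number of real eigenvalues with $|x|\geqslant{\rm e}^{-\delta}$ is at most
\begin{equation}
1+C\sum_{n=2}^N\frac{\min(1,\sqrt{2n\delta})}{n}=O(\log\log N)\; .
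\end{equation}
So $|\lambda|<{\rm e}^{-\delta}$ with probability $1-o(1)$.

By (\ref{RC}), the mean number of non-real eigenvalues of $X$ with $|z|<{\rm e}^{-\delta}$ is at most $2\sum_{n\geqslant1}{\rm e}^{-n\delta}\leqslant2/\delta=o(N)$. Thus $J$ has on average $N-o(N)$ non-real eigenvalues outside the unit disc. Only $o(N)$ remain inside, and these are the ones that $J^{-1}$ has outside. This proves (v).

\section{Conclusion}

The passage from the complex to the real density needs neither a Gaussian weight nor a Pfaffian structure. For every isotropic ensemble, $R_1^C$ is equivalent to the summed law of neighbouring diagonal entries of the triangular factor. This law gives $R_1^R$ except for the boundary term $(m_1+m_N)/2$, whose mass is one. In each dimension $N\geqslant3$ there are ensembles for which almost all of this mass can be moved without changing $R_1^C$. No bound independent of $N$ holds for the real 2-point density, or for the passage from the real to the complex density.

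For Edelman's density and $N\geqslant3$ we have shown that the largest possible change of the real density is positive and at most $2{\rm e}^{-N/(2{\rm e})}$. We have not determined its true rate of decay.

\section*{References}
\begin{thebibliography}{21}
\bibitem{EKS} A. Edelman, E. Kostlan and M. Shub, J. Amer. Math. Soc. {\bf 7}, 247 (1994)
\bibitem{Edelman} A. Edelman, J. Multivariate Anal. {\bf 60}, 203 (1997)
\bibitem{FN} P. J. Forrester and T. Nagao, Phys. Rev. Lett. {\bf 99}, 050603 (2007)
\bibitem{Sommers} H.-J. Sommers, Symplectic structure of the real Ginibre ensemble, J. Phys. A {\bf 40}, F671 (2007)
\bibitem{BS} A. Borodin and C. D. Sinclair, Commun. Math. Phys. {\bf 291}, 177 (2009)
\bibitem{SW} H.-J. Sommers and W. Wieczorek, J. Phys. A {\bf 41}, 405003 (2008)
\bibitem{APS} G. Akemann, M. J. Phillips and H.-J. Sommers, J. Phys. A {\bf 42}, 012001 (2009)
\bibitem{KSZ} B. A. Khoruzhenko, H.-J. Sommers and K. \.Zyczkowski, Phys. Rev. E {\bf 82}, 040106 (2010)
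\bibitem{FM} P. J. Forrester and A. Mays, Probab. Theory Relat. Fields {\bf 154}, 1 (2012)
\bibitem{Fischmann} J. Fischmann, W. Bruzda, B. A. Khoruzhenko, H.-J. Sommers and K. \.Zyczkowski, J. Phys. A {\bf 45}, 075203 (2012)
\bibitem{FI} P. J. Forrester and J. R. Ipsen, Linear Algebra Appl. {\bf 510}, 259 (2016)
\bibitem{Tarnowski} W. Tarnowski, Phys. Rev. E {\bf 105}, L012104 (2022)
\bibitem{WF} Y. Wei and Y. V. Fyodorov, J. Phys. A {\bf 41}, 502001 (2008)
\bibitem{KK} M. Kieburg and H. K\"osters, Random Matrices Theory Appl. {\bf 5}, 1650015 (2016)
\bibitem{Macdonald} I. G. Macdonald, Symmetric Functions and Hall Polynomials, 2nd edition (Oxford University Press) 1995
\bibitem{SK} H.-J. Sommers and B. A. Khoruzhenko, J. Phys. A {\bf 42}, 222002 (2009)
\bibitem{FR} P. J. Forrester and E. M. Rains, J. Phys. A {\bf 42}, 385205 (2009)
\bibitem{Selberg} A. Selberg, J. Indian Math. Soc. {\bf 20}, 47 (1956)
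\bibitem{Gangolli} R. Gangolli, Acta Math. {\bf 121}, 151 (1968)
\bibitem{Anker} J.-Ph. Anker, J. Funct. Anal. {\bf 96}, 331 (1991)
\bibitem{Reddy} N. K. Reddy, Int. Math. Res. Not. {\bf 2019}, 606 (2019)
\end{thebibliography}
\end{document}
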